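# A Short Proof That Value-of-Information Allocation Learns the Best Personalized Treatment Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alban, Chick, and Zoumpoulis study adaptive trials with randomly arriving covariates and delayed outcomes. Their main theorem says that a policy is asymptotically optimal if, with probability bounded away from zero, it assigns a treatment of largest expected value of information (EVI). This note proves the theorem in full from two short lemmas. The proof follows one deterministic matrix, the expected posterior covariance, which bounds both the opportunity cost from above and the EVI from below. It uses no dynamic program, no martingale convergence theorem, and no analysis of sample paths. The convergence obtained is uniform over policies and delays. The same lemmas show that the Monte Carlo version of the policy is asymptotically optimal with any fixed number of replications.

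*Keywords:* adaptive clinical trials; expected value of information; knowledge gradient; consistency

*History:* January 2027.

---

A trial for precision medicine must find out which treatment suits each kind of patient. Alban, Chick, and Zoumpoulis (2022), henceforth ACZ, give each arriving patient the treatment whose outcome is expected to improve the final treatment strategy the most. This rule looks only one patient ahead, so it could conceivably neglect a useful comparison forever. Their Theorem 2 rules that out for a class of policies, and their Theorem 3 applies the result to three specific policies.

Three features of the model complicate a proof:

1. Covariates arrive at random and may be continuous and unbounded, so trying every treatment infinitely often does not suffice.
2. Treatments are assigned while earlier outcomes are pending.
3. The prior may be singular, and some coefficients may never be learned.

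This note takes expectations first and then argues about deterministic quantities. It contributes the following:

- **A simpler proof.** Whenever the expected opportunity cost is at least $\varepsilon$, the best next observation is worth at least some fixed $\gamma>0$ on average (Proposition 1). Only a finite amount of value can be gained, and the theorem follows.
- **A stronger statement.** The convergence is uniform over policies and delays. The probabilities of choosing a maximizer need only have a divergent sum (Theorem 1).
- **A further policy.** The argument also covers $f$EVI-MC, which ACZ leave open in their Remark EC.2 (Theorem 2).

As in ACZ, the guarantees are averages over the prior. I do not derive an explicit rate of convergence.

## 1. Related Literature

**Consistency of the knowledge gradient.** Frazier et al. (2008, 2009) prove asymptotic optimality without covariates, and Frazier and Powell (2011) give a general sufficient condition. Ding et al. (2022) allow covariates that the experimenter chooses.

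ACZ treat random covariates and delay. Their proof rests on a dynamic program and ten auxiliary statements (their Propositions EC.1–EC.3, Lemmas EC.1–EC.3, and Corollaries EC.1–EC.4). It passes to the almost sure limit of the posterior and shows that having zero EVI does not depend on which patients are pending. It then derives a contradiction on the event that some treatments retain positive EVI in the limit. All numbering and comparisons here refer to their July 2022 working paper. I have not seen the proofs in the journal version.

**The supermartingale method.** The most economical earlier approach that I know is that of Bect et al. (2019), which Buckingham et al. (2024) extend to two-stage problems. Those results concern chosen design points without delay, so they do not contain ACZ's theorem. The method has four steps:

1. The expected gains are summable.
2. The posterior converges almost surely.
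3. The gain and the residual uncertainty pass to this random limit.
4. A posterior with no gain has no residual uncertainty.

I borrow the first step. Lemma EC.2 below is a version of the fourth, which also appears in Frazier et al. (2009) and in ACZ's Lemma EC.2. The second and third steps are not needed here.

**Other ingredients.** De Lara and Gossner (2020) study the value of information by viewing the value function as a support function. I use the sublinearity that this view provides. Bounding regret by posterior standard deviations and summing variance reductions are standard in bandit analysis (Srinivas et al. 2010, Russo and Van Roy 2014). Takeno (2026) applies these tools to a different one-step lookahead rule. Alban et al. (2024) study variance reduction for Monte Carlo EVI indices.

**Summary.** The step that appears to be new is a convex lower bound on the EVI, inequality (EC.2). Through Jensen's inequality, it removes the posterior mean and the pending outcomes from the problem at once. What remains is a comparison of two explicit functions of a matrix.

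## 2. Model of a Sequential Trial with Covariates and Delay

The model is that of ACZ, in lighter notation. Throughout, $|\cdot|$ is the Euclidean norm, $\preceq$ is the positive semidefinite order, and $Z$ is a standard normal variable independent of everything else.

### 2.1. Patients, outcomes, and policies

Patient $t=1,\dots,T$ has covariates $X_t\sim F$ and receives treatment $W_t\in\{1,\dots,n\}$. The outcome is
$$
Y_t=\phi(X_t,W_t)^\top\mu+e_t,\qquad \mu\sim\mathcal N(\theta_0,\Sigma_0),\qquad e_t\sim\mathcal N(0,\sigma^2),
$$
where $\sigma>0$ and $\Sigma_0\succeq0$. Post-trial patients have covariates with law $\tilde F$.

The feature map $\phi$ is measurable and takes values in $\mathbb R^d$. In ACZ, $\phi(x,w)=(w\otimes x)^\top$ lists the active intercept, treatment, prognostic, and predictive regressors. Each entry is then $0$, $1$, or a coordinate of $x$, so their Assumptions 1 and 2 imply the following.

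**ASSUMPTION 1.** *The function $x\mapsto\max_w|\phi(x,w)|$ is square integrable under $F$ and $\tilde F$.*

**ASSUMPTION 2.** *Every $F$-null set is $\tilde F$-null.*

Outcomes are observed after a delay of $\Delta\ge0$ steps. The history $H_t$ therefore consists of $(X_i,W_i)$ for $i\le t$ and $Y_i$ for $i\le t-\Delta$. A *policy* chooses $W_{t+1}$ as a measurable function of $H_t$, $X_{t+1}$, and a fresh random seed. It may depend on $T$. The vector $\mu$, the covariates, the noise terms, and the seeds are mutually independent.

### 2.2. Posterior updating

It is convenient to index the posterior by patients. Let $\mathcal F_t$ be generated by $(X_i,W_i,Y_i)_{i\le t}$, including the outcomes still pending at time $t$. Then $\mu\mid\mathcal F_t\sim\mathcal N(m_t,S_t)$, where $(m_0,S_0)=(\theta_0,\Sigma_0)$ and
$$
\begin{aligned}
s_t(x,w)&:=\frac{S_t\phi(x,w)}{\sqrt{\sigma^2+\phi(x,w)^\top S_t\phi(x,w)}},\\
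m_{t+1}&=m_t+Z_{t+1}\,s_t(X_{t+1},W_{t+1}),\\
S_{t+1}&=S_t-s_t(X_{t+1},W_{t+1})\,s_t(X_{t+1},W_{t+1})^\top .
\end{aligned}\tag{1}
$$
Here $Z_{t+1}$ is standard normal and independent of $(\mathcal F_t,X_{t+1},W_{t+1})$.

This is the usual normal conditioning formula, applied inductively. It holds under any policy because, given $\mathcal F_t$, the pair $(X_{t+1},W_{t+1})$ is independent of $(\mu,e_{t+1})$. In particular, $0\preceq S_t\preceq\Sigma_0$. ACZ write $(\theta_{t+\Delta},\Sigma_{t+\Delta})$ for $(m_t,S_t)$.

### 2.3. Trial value and the EVI index

Once all outcomes are in, each post-trial patient receives a treatment of largest posterior mean. Define
$$
g(u)=\int\max_w\phi(x,w)^\top u\;\tilde F(dx),\qquad V_t=\mathbb E\,g(m_t),\qquad U=\mathbb E\,g(\mu).
$$
Then $V_T$ is the trial value, $U$ is the value of an oracle who knows $\mu$, and $U-V_T$ is the expected opportunity cost. The function $g$ is Lipschitz, subadditive, and positively homogeneous. It is therefore convex, and Jensen's inequality gives $V_t\le U$.

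The EVI index, equation (12) of ACZ, is
$$
\nu_t(x,w)=\mathbb E\big[g\big(m_t+Zs_t(x,w)\big)-g(m_t)\,\big|\,H_t\big].\tag{2}
$$
It is nonnegative, again by Jensen's inequality.

The *knowledge state* $K_t$ consists of the posterior parameters $(\theta_t,\Sigma_t)$ given $H_t$, together with the covariates and treatments of the pending patients. It determines $S_t$, and $m_t\mid H_t\sim\mathcal N(\theta_t,\Sigma_t-S_t)$. Hence $\nu_t$ depends on the history only through $K_t$.

Given $H_t$, the pair $(X_{t+1},W_{t+1})$ is independent of $m_t$. Thus (1) and (2) give
$$
V_{t+1}-V_t=\mathbb E\,\nu_t(X_{t+1},W_{t+1})\ge0.\tag{3}
$$

## 3. Allocation Policies Based on the EVI Index

ACZ propose four policies. Policy **$f$EVI** assigns a maximizer of $\nu_t(X_{t+1},\cdot)$.

Policy **$f$EVI-MC** assigns a maximizer of a simulation estimate $\hat\nu_t(\cdot)$. It draws $\eta^{\rm on}\ge1$ vectors $\hat m$ from the law of $m_t$ given $H_t$. For each of them it independently draws $\eta^{\rm off}\ge1$ covariate vectors $\hat x$ from $\tilde F$. The estimate $\hat\nu_t(w)$ is the average, over these pairs, of
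$$
\mathbb E_Z\Big[\max_v\phi(\hat x,v)^\top\big(\hat m+Zs_t(X_{t+1},w)\big)\Big]-\max_v\phi(\hat x,v)^\top\hat m.\tag{4}
$$
The expectation over $Z$ is computed exactly, and the same draws serve for every $w$.

Policies **$f$EVI-rand** and **$f$EVI-MC-rand** assign a uniformly random treatment with a fixed probability $\rho>0$. Otherwise they follow $f$EVI and $f$EVI-MC, respectively.

## 4. Asymptotic Optimality of the EVI Policies

This section states the results, all under Assumptions 1 and 2. The proofs are in the E-Companion below.

**DEFINITION 1.** A policy is *asymptotically optimal* if $V_T\to U$ as $T\to\infty$.

Let $a_t=\mathbb E\max_w\nu_t(X_{t+1},w)$ be the average worth of the best next observation. It cannot be small while the opportunity cost is large.

**PROPOSITION 1.** *For every $\varepsilon>0$ there is a $\gamma(\varepsilon)>0$, the same for all policies, delays, and times $t$, such that $U-V_t\ge\varepsilon$ implies $a_t\ge\gamma(\varepsilon)$.*

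Combining this with (3) gives the main result.

**THEOREM 1.** *Suppose that a policy satisfies, almost surely and for some constants $\delta_t\ge0$,*
$$
\mathbb P\Big(W_{t+1}\in\arg\max_w\nu_t(X_{t+1},w)\,\Big|\,K_t,X_{t+1}\Big)\ge\delta_t,\qquad 0\le t<T.\tag{5}
$$
*Then $0\le U-V_T<\varepsilon$ whenever $\sum_{t<T}\delta_t>(U-V_0)/\gamma(\varepsilon)$. In particular, if (5) holds with $\delta_t=\delta>0$ for all $t$ and $T$, the policy is asymptotically optimal.*

The last sentence contains Theorem 2 of ACZ, whose hypothesis gives each maximizer probability at least $\delta$. Their Theorem 3 is the next statement.

**COROLLARY 1.** *Each of $f$EVI, $f$EVI-rand, and $f$EVI-MC-rand is asymptotically optimal.*

It is not evident that $f$EVI-MC satisfies (5) with a fixed $\delta$. Proposition 1 applies to it all the same.

**THEOREM 2.** *For any $\eta^{\rm on},\eta^{\rm off}\ge1$, policy $f$EVI-MC is asymptotically optimal.*

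## 5. Discussion

The proof shows what each assumption does. Normality supplies the update (1), whose innovation is unbounded. As a result, any observation that bears on a treatment difference has a chance of changing a decision. Assumption 2 is used once, to pass from trial patients to post-trial patients. Theorem 1 needs only first moments of the features, and second moments enter only in Theorem 2. The delay has no further role once (3) is established, and the labeling of covariates as predictive or prognostic has none at all.

The constant $\gamma(\varepsilon)$ comes from compactness and may be very small. Sharp rates for these policies would require a finer analysis.

## References

Alban A, Chick SE, Zoumpoulis SI (2022) Learning personalized treatment strategies with predictive and prognostic covariates in adaptive clinical trials. Working paper of July 8, SSRN 4160045. Journal version: *Management Science*, doi:10.1287/mnsc.2022.02048.

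Alban A, Chick SE, Zoumpoulis SI (2024) Estimating value of information arm allocation indices in contextual ranking and selection problems. *Proc. Winter Simulation Conference*, 3602–3613.

Bect J, Bachoc F, Ginsbourger D (2019) A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli* 25(4A):2883–2919.

Buckingham JM, Couckuyt I, Branke J (2024) Bayesian optimization for non-convex two-stage stochastic optimization problems. arXiv:2408.17387.

De Lara M, Gossner O (2020) Payoffs-beliefs duality and the value of information. *SIAM Journal on Optimization* 30(1):464–489.

Ding L, Hong LJ, Shen H, Zhang X (2022) Knowledge gradient for selection with covariates: Consistency and computation. *Naval Research Logistics* 69(3):496–507.

Frazier PI, Powell WB (2011) Consistency of sequential Bayesian sampling policies. *SIAM Journal on Control and Optimization* 49(2):712–731.

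Frazier PI, Powell WB, Dayanik S (2008) A knowledge-gradient policy for sequential information collection. *SIAM Journal on Control and Optimization* 47(5):2410–2439.

Frazier PI, Powell WB, Dayanik S (2009) The knowledge-gradient policy for correlated normal beliefs. *INFORMS Journal on Computing* 21(4):599–613.

Russo D, Van Roy B (2014) Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39(4):1221–1243.

Srinivas N, Krause A, Kakade S, Seeger M (2010) Gaussian process optimization in the bandit setting: No regret and experimental design. *Proc. 27th International Conference on Machine Learning*.

Takeno S (2026) Towards regret guarantees for one-step lookahead Bayesian optimization. arXiv:2606.00956.

---

# E-Companion

Appendix EC.1 proves the two lemmas. Appendix EC.2 derives the results of Section 4 from them.

## EC.1. Bounds in Terms of the Expected Posterior Covariance

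Write $c_{vw}(x)=\phi(x,v)-\phi(x,w)$ for a treatment contrast, and set
$$
p(u)=g(u)+g(-u)=\int\max_{v,w}\big|c_{vw}(x)^\top u\big|\;\tilde F(dx).\tag{EC.1}
$$
This is a seminorm on $\mathbb R^d$. For $b\ge0$, let
$$
\psi(b)=\mathbb E\big[\big(\tfrac12 b|Z|-B\big)^+\big],\qquad\text{where } B=\mathbb E\,p(\mu)<\infty.
$$
The function $\psi$ is continuous and satisfies $0\le\psi(b)\le b$. Because $Z$ is unbounded, $\psi(b)>0$ for every $b>0$.

On the compact set $\mathcal C=\{C:0\preceq C\preceq\Sigma_0\}$, define
$$
\begin{aligned}
R(C)&=\sum_{v,w}\int\sqrt{c_{vw}(x)^\top C\,c_{vw}(x)}\;\tilde F(dx),\\
I(C)&=\int\max_w\,\psi\!\left(\frac{p\big(C\phi(x,w)\big)}{\sqrt{\sigma^2+\phi(x,w)^\top\Sigma_0\phi(x,w)}}\right)F(dx).
\end{aligned}
$$
The integrands are continuous in $C$ and bounded on $\mathcal C$ by a constant times $\max_w|\phi(x,w)|$. Hence $R$ and $I$ are continuous, by dominated convergence. Neither depends on the policy or the delay.

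The expected posterior covariance is the deterministic matrix
$$
C_t=\mathbb E\,S_t=\mathbb E\big[(\mu-m_t)(\mu-m_t)^\top\big]\in\mathcal C.
$$

**LEMMA EC.1.** *For every policy and every $t$, (i) $U-V_t\le R(C_t)$ and (ii) $a_t\ge I(C_t)$.*

*Proof.* (i) Fix $x$. Let $i$ maximize $\phi(x,\cdot)^\top\mu$ and let $j$ maximize $\phi(x,\cdot)^\top m_t$, taking the least index in a tie. Since $j$ is $\mathcal F_t$-measurable, $\mathbb E[\phi(x,j)^\top m_t]=\mathbb E[\phi(x,j)^\top\mu]$. So $U-V_t$ is the $\tilde F$-integral of $\mathbb E[c_{ij}(x)^\top\mu]$. Since $c_{ij}(x)^\top m_t\le0$,
$$
\mathbb E\big[c_{ij}(x)^\top\mu\big]\le\sum_{v,w}\mathbb E\big|c_{vw}(x)^\top(\mu-m_t)\big|\le\sum_{v,w}\sqrt{c_{vw}(x)^\top C_t\,c_{vw}(x)}.
$$
Integrating over $x$ proves (i).

(ii) Let $m,s\in\mathbb R^d$ and $z\in\mathbb R$. Subadditivity gives $g(m\pm zs)\ge g(\pm zs)-g(-m)$. Average over the two signs and subtract $g(m)$. The resulting left side is also nonnegative by convexity, so
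$$
\frac{g(m+zs)+g(m-zs)}2-g(m)\ \ge\ \Big(\tfrac12|z|\,p(s)-p(m)\Big)^+.\tag{EC.2}
$$
Fix $(x,w)$, and abbreviate $\phi=\phi(x,w)$, $s_t=s_t(x,w)$, and $\kappa=(\sigma^2+\phi^\top\Sigma_0\phi)^{1/2}$. Jensen's inequality for $p$, together with $m_t=\mathbb E[\mu\mid\mathcal F_t]$ and $S_t\preceq\Sigma_0$, gives
$$
\mathbb E\,p(m_t)\le B,\qquad \mathbb E\,p(s_t)\ge\mathbb E\,p(S_t\phi)/\kappa\ge p(C_t\phi)/\kappa.
$$
Therefore
$$
\begin{aligned}
\mathbb E\,\nu_t(x,w)&\ge\mathbb E\Big[\big(\tfrac12|Z|\,p(s_t)-p(m_t)\big)^+\Big]\\
&\ge\mathbb E\Big[\big(\tfrac12|Z|\,\mathbb E\,p(s_t)-\mathbb E\,p(m_t)\big)^+\Big]
\ \ge\ \psi\big(p(C_t\phi)/\kappa\big).
\end{aligned}
$$
The first inequality uses (2), the symmetry of $Z$, and (EC.2). The second is Jensen's inequality conditional on $Z$. Finally, $X_{t+1}$ is independent of $H_t$, so
$$
a_t\ge\int\max_w\mathbb E\,\nu_t(x,w)\,F(dx)\ge I(C_t).\qquad\square
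$$

**LEMMA EC.2.** *If $C\in\mathcal C$ and $I(C)=0$, then $R(C)=0$.*

*Proof.* Let $N=\{u:p(u)=0\}$, a linear subspace of $\mathbb R^d$. Applying (EC.1) to each vector of a basis of $N$ shows that, for $\tilde F$-almost every $x$, every contrast $c_{vw}(x)$ is orthogonal to $N$.

Since $\psi$ is positive on $(0,\infty)$, the hypothesis gives $C\phi(x,w)\in N$ for all $w$ and $F$-almost every $x$. By Assumption 2, this also holds for $\tilde F$-almost every $x$.

Thus, for $\tilde F$-almost every $x$, the vector $Cc_{vw}(x)$ lies in $N$ while $c_{vw}(x)$ is orthogonal to $N$. Their inner product is zero, so $R(C)=0$. $\square$

## EC.2. Proofs of the Results in Section 4

*Proof of Proposition 1.* By Lemma EC.2, the continuous function $I$ is positive on the compact set $\{C\in\mathcal C:R(C)\ge\varepsilon\}$. Let $\gamma(\varepsilon)>0$ be its minimum there, or $1$ if the set is empty. If $U-V_t\ge\varepsilon$, then $C_t$ belongs to this set by Lemma EC.1(i). Hence $a_t\ge I(C_t)\ge\gamma(\varepsilon)$ by Lemma EC.1(ii). $\square$

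*Proof of Theorem 1.* The indices $\nu_t(X_{t+1},w)$ are nonnegative and determined by $(K_t,X_{t+1})$. So (3) and (5) give $V_{t+1}-V_t\ge\delta_ta_t$.

Suppose that $U-V_T\ge\varepsilon$. Since $V_t$ is nondecreasing, $U-V_t\ge\varepsilon$ for all $t\le T$. Proposition 1 then yields
$$
U-V_0\ \ge\ V_T-V_0\ \ge\ \sum_{t<T}\delta_ta_t\ \ge\ \gamma(\varepsilon)\sum_{t<T}\delta_t .
$$
This is impossible once $\sum_{t<T}\delta_t>(U-V_0)/\gamma(\varepsilon)$. $\square$

*Proof of Corollary 1.* Condition (5) holds with $\delta_t=1$ for $f$EVI, and with $\delta_t=\rho/n$ for the two randomized policies. $\square$

This completes the proof of ACZ's Theorems 2 and 3. The remaining material is supplementary.

*Proof of Theorem 2.* Let $\ell(x)=\max_v|\phi(x,v)|$ and $L^2=\int\ell^2\,d\tilde F$. Since $\mathbb E|Z|\le1$, expression (4) is at most $\ell(\hat x)\,|s_t(X_{t+1},w)|$. Hence
$$
\hat\nu_t(w)\le\hat\ell_t\,|s_t(X_{t+1},w)|\quad\text{for all }w,
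$$
where $\hat\ell_t$ is the average of $\ell$ over the simulated covariates. By convexity, $\mathbb E\,\hat\ell_t^{\,2}\le L^2$.

The estimate is unbiased: $\mathbb E[\hat\nu_t(w)\mid H_t,X_{t+1}]=\nu_t(X_{t+1},w)$. Jensen's inequality, the choice of $W_{t+1}$, and the Cauchy–Schwarz inequality give
$$
a_t\le\mathbb E\max_w\hat\nu_t(w)=\mathbb E\,\hat\nu_t(W_{t+1})\le L\big(\mathbb E|s_t(X_{t+1},W_{t+1})|^2\big)^{1/2}.
$$
By (1), the last expectation equals $\operatorname{tr}C_t-\operatorname{tr}C_{t+1}$. Squaring and summing gives $\sum_{t<T}a_t^2\le L^2\operatorname{tr}\Sigma_0$.

If $U-V_T\ge\varepsilon$, then $a_t\ge\gamma(\varepsilon)$ for all $t<T$, as before. This forces $T\le L^2\operatorname{tr}\Sigma_0/\gamma(\varepsilon)^2$, so $V_T\to U$. $\square$

**REMARK EC.1 (The divergent sum is needed).** Take two treatments with independent standard normal means and no active covariates. Give patient $t+1$ treatment 2 with probability $\delta_t\in(0,1/2]$, independently of everything else, and treatment 1 otherwise. Then (5) holds.

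If $\sum_t\delta_t<\infty$, treatment 2 is never used with probability $\prod_t(1-\delta_t)>0$. This event is independent of $\mu$. Conditional on it, the trial value is at most $\mathbb E\max(\mu_1,0)<U$, so the policy is not asymptotically optimal. The $\delta$ in ACZ's Theorem 2 must therefore be read as fixed over time, as it is in their proof.

**REMARK EC.2 (Almost sure statements).** The limits in ACZ's Theorem 1 were not used above, but they are easy to recover. Fix one policy on an infinite stream of patients. The matrices $S_t$ decrease and hence converge. The values $V_t$ increase and are bounded by $U$. The martingale $m_t$ converges almost surely and in $L^2$ to $m_\infty=\mathbb E[\mu\mid\mathcal F_\infty]$.

Since $g$ is Lipschitz, $\lim_tV_t=\mathbb E\,g(m_\infty)$, which is the expected outcome of the strategy based on $m_\infty$. For an asymptotically optimal policy, the nonnegative opportunity cost of that strategy thus has mean zero. The strategy almost surely gives a post-trial patient a best treatment.
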